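# The Variance Cost of Median-Unbiased Regression Adjustment in Randomized Controlled Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out regression adjustment is exactly mean-unbiased, and its variance exceeds that of the best fixed linear adjustment by $O(n^{-2})$. This article determines the corresponding cost of exact median-unbiasedness for outcomes in $[-1,1]$. With fair coin flips and a fixed number of covariates, the smallest worst-case excess mean squared error has exact order $n^{-3/2}$. With a fixed treatment probability $p\ne1/2$, it is asymptotic to $|1-2p|/\{np(1-p)\}$. The transition occurs when $|p-1/2|$ is of order $n^{-1/2}$. Complete randomization into equal arms also costs order $n^{-3/2}$ once a binary covariate is adjusted for. The lower bounds cover all estimators, including randomized ones. They are matched by a randomized adjustment with an exactly symmetric error.

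## 1. Introduction

Randomization gives experimental estimates guarantees that need no outcome model. When treatment is assigned by fair coins, the Horvitz–Thompson estimator has two. It is correct on average, and it is as likely to overstate the average treatment effect as to understate it. The second property, median-unbiasedness, survives monotone transformations of the estimand. It also turns the range of independent replications into a confidence interval of known level (Kuchibhotla, Balakrishnan and Wasserman, 2024).

Least squares adjustment loses both guarantees. Abadie, Ghadiri, Jadbabaie and JafariNodeh (2025), henceforth AGJJ, recover the first with a leave-one-out regression adjustment (LOORA). Their exact variance formulas show that LOORA comes within $O(n^{-2})$ of an oracle that knows the best regression coefficients.

LOORA does not recover the second guarantee. Take fair coins $z_i=\pm1$, an unpenalized intercept as the only covariate, and identical units with treatment effect $\tau>0$. The error of the LOORA-HT estimator is

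$$\tau\,\frac{n-(\sum_i z_i)^2}{n(n-1)},$$

which is positive with probability tending to $P(\chi_1^2<1)\approx0.68$.

How close to the oracle can an exactly median-unbiased estimator come? I show that the gap is far larger than $n^{-2}$. Under simple random assignment with a fixed number of covariates, its order is

$$\frac{|1-2p|}{n}+\frac1{n^{3/2}}.$$

I also find the leading constant for fixed $p\neq1/2$. The first term is the cost of planned imbalance between the arms, and the second is the cost of chance imbalance. The main result is that the second term cannot be avoided, although chance imbalance has mean zero and is invisible in the limit distribution of adjusted estimators.

### 1.1. Related Work

Freedman (2008) and Lin (2013) study least squares adjustment under the randomization distribution. Exactly mean-unbiased adjustments appear in Aronow and Middleton (2013), Wu and Gagnon-Bartsch (2018), Chang, Middleton and Aronow (2024), and AGJJ, whose variance formulas provide my point of comparison. Kelley and Wager (2026) compare two least squares adjustments at order $n^{-2}$ in a superpopulation.

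Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) determine minimax risks for bounded potential outcomes. They impose no constraint on the median, and they measure total risk rather than the excess over an adjusted oracle.

The classical route to median-unbiasedness is to invert an exact test. Hodges and Lehmann (1963) and, with covariates, Rosenbaum (2002) invert tests under a constant treatment effect. Pfanzagl (1979) treats exponential families with nuisance parameters. Here treatment effects are unrestricted. The idea that exact similarity imposes rigid analytic constraints on a power function goes back at least to Linnik (1968).

My constructions borrow two standard devices. One is the bounded likelihood ratio of Laplace noise (Dwork, McSherry, Nissim and Smith, 2006). The other is the use of band-limited kernels in deconvolution (Stefanski and Carroll, 1990).

### 1.2. Notation

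Write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\mathrm i=\sqrt{-1}$. The point mass at $x$ is $\delta_x$, and $*$ denotes convolution. The Laplace density $\ell_\sigma(x)=e^{-|x|/\sigma}/(2\sigma)$ has variance $2\sigma^2$.

## 2. Finite Population Framework

Unit $i\in[n]$ has fixed potential outcomes $y_i^{(1)},y_i^{(0)}\in[-1,1]$. These $2n$ numbers form a *table*. Put

$$\tau_i=y_i^{(1)}-y_i^{(0)},\qquad \tau=\frac1n\sum_i\tau_i,\qquad \mu=y^{(1)}+y^{(0)}.$$

The assignment is $z_i=1$ for treatment and $z_i=-1$ for control, and $y_i$ is the observed outcome. The covariate matrix $X$ has rank $k$, and its column span contains $\mathbf 1$. The projection on this span is $H=(h_{ij})$.

Under *simple random assignment*, units are treated independently with probability $p$. After relabeling the arms, assume $p\le1/2$, and set $\kappa=1-2p$. The smallest variance of a Horvitz–Thompson estimator with a fixed linear adjustment is

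$$V^*=\frac{\|(I-H)\{(1-p)y^{(1)}+py^{(0)}\}\|^2}{n^2p(1-p)}$$

(AGJJ, Section 3). Expanding the square gives

$$n^2V^*=\|(I-H)\mu\|^2+\frac{\kappa}{p}\|(I-H)y^{(1)}\|^2-\frac{\kappa}{1-p}\|(I-H)y^{(0)}\|^2. \tag{1}$$

Under *balanced complete random assignment*, $n$ is even and a uniformly chosen half of the units is treated. The benchmark is then $V^*=\|(I-H)\mu\|^2/\{n(n-1)\}$ (AGJJ, Section 4).

An *estimator* is any measurable function of the data and an independent auxiliary random variable. It may depend on $X$ and on the design. It is *median-unbiased* if, for every table,

$$P(\hat\tau\ge\tau)\ge\tfrac12\qquad\text{and}\qquad P(\hat\tau\le\tau)\ge\tfrac12 .$$

Define its regret, and the cost of median-unbiasedness, by

$$\operatorname{Reg}(\hat\tau)=\sup_{\text{tables}}\{E(\hat\tau-\tau)^2-V^*\},\qquad \mathcal R=\inf_{\hat\tau\text{ median-unbiased}}\operatorname{Reg}(\hat\tau).$$

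For comparison, suppose $p$ and $k$ are fixed and $\max_i h_{ii}=O(1/n)$. Theorem 1 of AGJJ then shows that unregularized LOORA-HT has regret $O(n^{-2})$.

## 3. Median-Unbiased Adjustment under Simple Random Assignment

This section constructs an estimator (Section 3.1), bounds its variance (Section 3.2), and shows that the bound cannot be improved in the senses described above (Section 3.3). Proofs are in the appendices.

### 3.1. A Symmetric Regression-Adjusted Estimator

The first ingredient attaches a weight $w$ to an observation $a$ through its distribution. Let

$$g(x;w,a,\sigma)=w\,\ell_\sigma(x-a)+(1-w)\,\ell_\sigma(x). \tag{2}$$

If $|a|\le2$ and $\sigma>2$, then $|\ell_\sigma(x-a)/\ell_\sigma(x)-1|\le e^{2/\sigma}-1\le2/(\sigma-2)$. Hence (2) is a probability density whenever also $\sigma\ge2+2|w|$, even if $w\notin[0,1]$.

The second ingredient is needed only for unequal arms. Suppose numbers $a_1,\dots,a_N\in[-2,2]$ are observed independently, each with probability $\theta$. Call a randomized estimator of $\sum_i a_i$ *pivotal* if its error has a symmetric distribution that does not depend on $a_1,\dots,a_N$.

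**Lemma 1.**

*(a) If $\theta\ge1/2$, there is a pivotal estimator with variance $144(1-\theta)N$.*

*(b) For fixed $\theta\in(0,1)$ and all large $N$, there is a pivotal estimator with variance at most $\{4+o(1)\}N(1-\theta)/\theta$.*

**Algorithm 1 (symmetric regression adjustment).**

1. Let $\rho_i=\sqrt{h_{ii}}$. Put each unit $i$ in a set $\mathcal P$ independently with probability $\rho_i$.
2. Draw signs $\zeta_i$ independently across units. For $i\in\mathcal P$, use a fresh fair coin. For treated $i\notin\mathcal P$, set $\zeta_i=1$. For control $i\notin\mathcal P$, set $\zeta_i=1$ with probability $\kappa/\{2(1-p)\}$, and $\zeta_i=-1$ otherwise. Let $\mathcal M_\pm=\{i\notin\mathcal P:\zeta_i=\pm1\}$.
3. With $q_i=p$ for treated units and $q_i=1-p$ for controls, compute
$$m_i=-\frac1{\rho_i}\sum_jh_{ij}(1-\rho_j)\zeta_j,\qquad w_i=\frac{1+m_iz_i}{2q_i},\qquad \sigma_i=2+\frac{1+|m_i|}{p}.$$
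For $i\in\mathcal P$, draw $\eta_i$ independently from $g(\cdot\,;w_i,2z_iy_i,\sigma_i)$.
4. Let $N=\max\{|\mathcal M_+|,|\mathcal M_-|,\lceil n/2\rceil\}$. Pad the list $(2y_i^{(1)})_{i\in\mathcal M_+}$ with zeros to length $N$, declaring each zero observed with probability $2p$. Let $\hat A$ be a pivotal estimate of its sum, with $\theta=2p$.
5. Return
$$\hat\tau_{\rm S}=\frac1n\Big(\hat A-2\sum_{i\in\mathcal M_-}y_i+\sum_{i\in\mathcal P}\eta_i\Big).$$

When $p=1/2$, the sum in Step 4 is known exactly. Averaging $\hat\tau_{\rm S}$ over the auxiliary draws then gives

$$\frac2n\sum_i z_i\Big\{y_i-(1-\sqrt{h_{ii}})^2\sum_{j\ne i}h_{ij}y_j\Big\}.$$

This is unregularized LOORA-HT with its factor $(1-h_{ii})^{-1}$ replaced by $(1-\sqrt{h_{ii}})^2$.

### 3.2. The Symmetry and Variance of the Estimator

Let $U$ be the error of $\hat A$.

**Theorem 1.** *Under simple random assignment, $\hat\tau_{\rm S}-\tau$ is symmetric about zero for every table. Thus $\hat\tau_{\rm S}$ is both mean-unbiased and median-unbiased. Moreover,*

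$$n^2\operatorname{Var}(\hat\tau_{\rm S})\le\|(I-H)\mu\|^2+\frac{22}{p^2}\sum_i\sqrt{h_{ii}}+EU^2 .$$

The theorem needs no condition on the leverage scores. Since $\sum_i\sqrt{h_{ii}}\le\sqrt{nk}$, equation (1) gives

$$n^2\operatorname{Reg}(\hat\tau_{\rm S})\le\frac{\kappa n}{1-p}+\frac{22}{p^2}\sqrt{nk}+EU^2. \tag{3}$$

### 3.3. The Cost of Median-Unbiasedness

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ and $n_0$ such that, under simple random assignment with $1/4\le p\le1/2$, for all $n\ge n_0$ and all $X$,*

$$c_0\Big(\frac\kappa n+\frac1{n^{3/2}}\Big)\le\mathcal R\le C_0\Big(\frac\kappa n+\frac{\sqrt k}{n^{3/2}}\Big).$$

**Theorem 3.** *Under simple random assignment with fixed $p\in(0,1/2)$ and any covariate matrices of rank $k=o(n)$,*

$$n\mathcal R\longrightarrow\frac{1-2p}{p(1-p)}=\frac1p-\frac1{1-p}.$$

Both lower bounds start from Lemma 2 in Appendix A. After a slight smoothing and truncation, the distribution of a median-unbiased estimator depends on the table only through $(\mu,\tau)$, on a large convex set of tables.

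This explains Theorem 3. Outcome variation can be moved from the small arm to the large arm without changing $(\mu,\tau)$. The oracle benefits from the move, and a median-unbiased estimator cannot.

At $p=1/2$ this comparison yields nothing, because either arm is equally likely to be the small one. The proof of Theorem 2 instead examines the characteristic function at frequency $n^{-1/4}$. At that frequency the chance imbalance enters through an exponential, so its positive and negative values no longer cancel.

## 4. Median-Unbiased Adjustment under Complete Random Assignment

With equal arms and an intercept only, the difference in means is median-unbiased and has zero regret. A single binary covariate brings the cost back.

**Theorem 4.** *Under balanced complete random assignment, $\mathcal R\le250\sqrt k\,n^{-3/2}$. Suppose also that the span of $X$ contains the indicator of a set of between $n/4$ and $3n/4$ units. Then $\mathcal R\ge c_0n^{-3/2}$ for $n\ge n_0$, with absolute constants $c_0>0$ and $n_0$.*

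## 5. Discussion

Table I collects the results for a fixed number of covariates with leverage scores of order $1/n$. The LOORA column follows from the variance formulas of AGJJ.

**Table I.** Worst-case excess mean squared error.

| Design | LOORA | Best median-unbiased estimator |
|---|---|---|
| Simple, $p=1/2$ | $O(n^{-2})$ | $\Theta(n^{-3/2})$ |
| Simple, fixed $p<1/2$ | $O(n^{-2})$ | $\{1+o(1)\}\,\kappa/\{np(1-p)\}$ |
| Balanced complete, binary covariate as in Theorem 4 | $O(n^{-2})$ | $\Theta(n^{-3/2})$ |

**Design and analysis.** AGJJ compare LOORA with the balancing design of Harshaw, Sävje, Spielman and Zhang (2024), and argue that adjustment can stand in for design. Likewise, Miratrix, Sekhon and Yu (2013) find that post-stratification loses only order $n^{-2}$ relative to blocking.

Median-unbiasedness widens this gap. Take two strata of comparable even sizes, and treat half of each. The difference in means then has a symmetric error and variance $V^*+O(n^{-2})$. If the strata are used only after complete randomization, Theorem 4 shows that every median-unbiased estimator loses at least order $n^{-3/2}$ at some table.

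**Scope.** The lower bounds require median-unbiasedness over an interval of outcomes, so they do not address a requirement imposed on binary tables alone. Algorithm 1 serves to show that the bounds are attainable. Its numerical constants are not tuned for small samples.

## 6. Conclusion

Centering an adjusted estimator exactly in mean costs $O(n^{-2})$ in variance. Centering it exactly in median costs order $n^{-3/2}$ with fair coins, and an explicit multiple of $n^{-1}$ with biased coins.

Three questions remain open here. I have not identified the constant at $p=1/2$, decided whether the factor $\sqrt k$ is necessary when $k$ grows, or treated complete randomization with unequal arms.

## Appendix A: Analytic Tools

### A.1. An Invariance Property

Write a table as $u\in[-1,1]^{2n}$, where $u_{i+}=y_i^{(1)}$ and $u_{i-}=-y_i^{(0)}$. The sum of all coordinates is $S=n\tau$. Assignment $z$ reveals $u_z=(u_{i,z_i})_{i\in[n]}$, whose sum is $T_z=(S+z^\top\mu)/2$. Partial derivatives are denoted $\partial_{i+}$ and $\partial_{i-}$.

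**Lemma 2.** *Let $\hat\tau$ be median-unbiased under either design, and let $0<\varepsilon\le1/4$. Put*

$$\Omega=(-1+\varepsilon,1-\varepsilon)^{2n},\qquad \mathcal D=\{u\in\Omega:|S|+\|\mu\|_1<n\}.$$

*There is an estimator $\check S$ with values in $[-n/4,n/4]$, defined for tables in $\Omega$, with the following properties.*

*(a) If $|\tau|\le1/4$, then $E(\check S-S)^2\le n^2V^*+n^2\operatorname{Reg}(\hat\tau)+1$.*

*(b) For bounded measurable $f$, the function $F(u)=E_uf(\check S)$ is smooth and satisfies*

$$\partial_{i+}\partial_{i-}F=0\qquad(i\in[n]). \tag{4}$$

*(c) Tables in $\mathcal D$ with the same $(\mu,S)$ give $\check S$ the same distribution.*

*Proof.* **Step 1: Ties.** Given $(z,u_z)$, the distribution of $n\hat\tau$ has countably many atoms, while $S$ varies linearly with the unobserved coordinates. So $P_u(n\hat\tau=S)=0$ for almost every $u$. At such tables, median-unbiasedness gives $P_u(n\hat\tau>S)=1/2$. By Fubini's theorem, for almost every $s$ we have $P_u(n\hat\tau>s)=1/2$ at almost every table with $S=s$.

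**Step 2: Smoothing.** Draw $v$ independently from a smooth density on the hyperplane $\{S=0\}$, with compact support in $\{\|v\|_\infty<\varepsilon\}$. Let $\tilde S$ be $n\hat\tau$ computed from $(z,u_z+v_z)$, and let $\check S$ be $\tilde S$ clipped to $[-n/4,n/4]$.

The perturbation preserves $S$, and $V^*$ is uniformly continuous in $u$. Hence (a) holds if the support of $v$ is small enough.

The map $v\mapsto v_z$ is onto $\mathbb R^n$, so $v_z$ has a smooth compactly supported density. The expectation of any bounded function of $\tilde S$ is therefore a sum over $z$ of smooth functions of $u_z$. No summand involves both $u_{i+}$ and $u_{i-}$, which proves (b).

By Step 1, for almost every $s$ the function $\Phi(u)=P_u(\tilde S>s)$ equals $1/2$ everywhere on $L=\Omega\cap\{S=s\}$. It also satisfies (4). Fix such an $s$ with $|s|\le n/4$.

**Step 3: Derivatives on $L$.** Put $A_i=\partial_{i+}+\partial_{i-}$ and $B_i=\partial_{i+}-\partial_{i-}$. By (4), $A_i^2\Phi=B_i^2\Phi$. Fix $i\ne j$ and let $\psi=(A_i-A_j)\Phi$.

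The directions $A_i-A_j$, $B_i$ and $B_j$ are tangent to $L$. Hence, on $L$,

$$\psi=0,\qquad(A_i+A_j)\psi=(B_i^2-B_j^2)\Phi=0 .$$

Since $A_i+A_j$ is not tangent to $L$, the whole gradient of $\psi$ vanishes there.

Now take any smooth solution of (4) whose gradient vanishes on $L$. On $L$, its Hessian is symmetric and annihilates $\mathbf 1^\perp$, so it is a multiple of $\mathbf 1\mathbf 1^\top$. By (4) it has a zero entry, so it is zero. The first partial derivatives are thus again solutions whose gradients vanish on $L$. By induction, every derivative of $\psi$ vanishes on $L$.

**Step 4: Propagation.** Consider the open convex set

$$\mathcal C=\{u\in\Omega:|s-T_z(u)|<(1-\varepsilon)n\text{ for all }z\in\{\pm1\}^n\}.$$

It contains $L$, where $s-T_z=T_{-z}$. It also contains $\mathcal D$, where $|T_z|<n/2$.

For $K\subseteq[n]$ and $z\in\{\pm1\}^n$, let $\psi_{K,z}=(\prod_{l\in K}\partial_{l,z_l})\psi$. We show by downward induction on $|K|$ that all these functions vanish on $\mathcal C$.

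The derivative of $\psi_{K,z}$ with respect to $u_{l,-z_l}$ is zero on $\mathcal C$. This follows from (4) if $l\in K$, and from the induction hypothesis otherwise. By the definition of $\mathcal C$, each of its points can be joined to $L$ by a segment along which only $u_{-z}$ changes. The function $\psi_{K,z}$ is constant on this segment and zero at its endpoint, which completes the induction.

Taking $K=\emptyset$ gives $(A_i-A_j)\Phi=0$ on $\mathcal C$. These directions span all changes that preserve $(\mu,S)$. Thus two tables as in (c) give the same value of $P(\tilde S>s)$ for almost every $|s|\le n/4$. Right-continuity in $s$ proves (c). ∎

### A.2. Proof of Lemma 1

**Part (a).** Mark every unobserved unit, and mark each observed unit with probability $(1-\theta)/\theta$. Units are then marked independently with probability $2(1-\theta)$, and a marked unit is observed with probability $1/2$.

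An unmarked unit contributes $a_i$. A marked unit contributes a draw from $g(\cdot\,;2,a_i,6)$ if it is observed, and from $\ell_6$ otherwise. The average of these two densities is $\ell_6(\cdot-a_i)$. The error of the sum is therefore a sum of independent Laplace variables, one per marked unit. Its variance is $72\cdot2(1-\theta)N$.

**Part (b).** Fix $0<\varepsilon<(1-\theta)/2$. Constants below may depend on $\theta$ and $\varepsilon$, but not on the data.

*Step 1: The noise.* Choose a symmetric density $J$ with variance $\varepsilon$ and two further properties. It lies between two positive multiples of $(1+|x|)^{-4}$, and its Fourier transform is supported in some interval $[-R,R]$. A rescaled and normalized version of $\operatorname{sinc}^4(x-\pi/4)+\operatorname{sinc}^4(x+\pi/4)$ works, where $\operatorname{sinc}x=(\sin x)/x$. Set

$$\sigma^2=\frac{4(\theta+2\varepsilon)(1-\theta)}{\theta^2},\qquad \Gamma=\mathcal N(0,\sigma^2)*J .$$

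*Step 2: An unbiased signed measure.* Let $b_i=a_i/\sqrt N$. For $K\subseteq[N]$, let $\Delta_K$ be the convolution of $\delta_{b_i}-\delta_0$ over $i\in K$, with $\Delta_\emptyset=\delta_0$. Then $\sum_K\Delta_K=\delta_{\sum_i b_i}$.

Let $O$ be the observed set, let $\mathcal G=\{|O|\le(\theta+2\varepsilon)N\}$, and put $P_K=P(\mathcal G,\ K\subseteq O)$. For $|K|\le\varepsilon N$, Hoeffding's inequality gives

$$1-e^{-2\varepsilon^2N}\le P_K/\theta^{|K|}\le1 .$$

Define

$$\nu=\delta_0+1_{\mathcal G}\sum_{K\subseteq O,\ 1\le|K|\le\varepsilon N}\frac{\Delta_K}{P_K}+\frac{1\{O=[N]\}}{\theta^N}\sum_{|K|>\varepsilon N}\Delta_K .$$

This signed measure can be computed from the data. It has mass one and expectation $\delta_{\sum_i b_i}$. We show next that $\nu*\Gamma\ge0$ for all data once $N$ is large.

*Step 3: Its Fourier transform.* Work on the complex disc $|\omega|\le R+2$, where $\phi_i=e^{\mathrm i\omega b_i}-1$ satisfies $|\phi_i|\le C/\sqrt N$. Terms with $|K|>\varepsilon N$, even with weights as large as $\theta^{-N}$, sum to at most

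$$(2/\theta)^N(C/\sqrt N)^{\varepsilon N}=o(e^{-N}).$$

Off $\mathcal G$, the transform is therefore $\hat\nu=1+o(1)$. On $\mathcal G$, the bound on $P_K$ gives

$$\hat\nu(\omega)=\prod_{i\in O}(1+\phi_i/\theta)+O\big(e^{-2\varepsilon^2N+C\sqrt N}\big).$$

Moreover,

$$\log(1+\phi_i/\theta)=\frac{\mathrm i\omega b_i}{\theta}+\frac{1-\theta}{2\theta^2}\omega^2b_i^2+O(N^{-3/2}).$$

On $\mathcal G$, put $t=\sum_{i\in O}b_i/\theta$ and $v=\sigma^2-(1-\theta)\theta^{-2}\sum_{i\in O}b_i^2$. Off $\mathcal G$, put $t=0$ and $v=\sigma^2$. In both cases $|t|\le C\sqrt N$ and $0\le v\le\sigma^2$. It follows that

$$e^{-\mathrm i\omega t-\sigma^2\omega^2/2}\,\hat\nu(\omega)=e^{-v\omega^2/2}+e_N(\omega),$$

where $e_N$ is entire and tends to zero uniformly over the disc and the data.

*Step 4: Positivity.* Let $\chi$ be a smooth even function, equal to one on $[-R,R]$ and supported in $[-R-1,R+1]$. Let $d_N$ have Fourier transform $\chi e_N$. Up to translation,

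$$\nu*\Gamma=\mathcal N(0,v)*J+d_N*J .$$

By Cauchy's estimates, the derivatives of $\chi e_N$ up to order six tend to zero uniformly. Hence $|d_N(x)|\le o(1)(1+|x|)^{-6}$. Since $J(x-y)\le C(1+|y|)^4J(x)$, we obtain $|d_N*J|\le o(1)J$. On the other hand, $\mathcal N(0,v)*J\ge J/C$ uniformly over $0\le v\le\sigma^2$. Thus $\nu*\Gamma\ge0$ for large $N$.

Return $\sqrt N$ times a draw from $\nu*\Gamma$. By Step 2, the error is distributed as $\sqrt N$ times a draw from $\Gamma$. The estimator is pivotal, with variance $N(\sigma^2+\varepsilon)$. Letting $\varepsilon\downarrow0$ slowly proves (b). ∎

## Appendix B: Main Proofs

### B.1. Proof of Theorem 1

Because $p+\kappa/2=1/2$, the vector $\zeta$ is uniform on $\{\pm1\}^n$ and independent of $\mathcal P$. Given $(\mathcal P,\zeta)$, assignments are independent. The treatment probability is $p$ in $\mathcal P$, $2p$ in $\mathcal M_+$, and zero in $\mathcal M_-$. Step 4 is therefore in the setting of Lemma 1.

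Put $Y_i=\zeta_i\mu_i$ for $i\notin\mathcal P$, and $Y_i=\eta_i-\tau_i$ for $i\in\mathcal P$. Then

$$n(\hat\tau_{\rm S}-\tau)=\sum_iY_i+U,$$

and these terms are independent given $(\mathcal P,\zeta)$. For $i\in\mathcal P$, the weight $w_i$ has conditional mean one. Averaging (2) over $z_i$ shows that $Y_i$ has conditional density

$$\frac{1+m_i}2\,\ell_{\sigma_i}(x-\mu_i)+\frac{1-m_i}2\,\ell_{\sigma_i}(x+\mu_i). \tag{5}$$

Replacing $\zeta$ by $-\zeta$ changes the sign of each $m_i$ and preserves $\sigma_i$ and $N$. It thus reflects the conditional distribution of the error. This proves symmetry.

For the variance, note that $U$ is uncorrelated with $\sum_iY_i$. Density (5) has mean $m_i\mu_i$ and second moment $\mu_i^2+2\sigma_i^2$. With $\bar\zeta_i=(1-\rho_i)\zeta_i$,

$$E\Big[\sum_iY_i\Bigm|\zeta\Big]=\sum_i\mu_i(\bar\zeta_i+\rho_im_i)=\bar\zeta^\top(I-H)\mu .$$

The second moment of this quantity is at most $\|(I-H)\mu\|^2$. Given $\zeta$ alone, the $Y_i$ remain independent, and

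$$\operatorname{Var}(Y_i\mid\zeta)\le E[(Y_i-\zeta_i\mu_i)^2\mid\zeta]=\rho_i\{2\mu_i^2(1-m_i\zeta_i)+2\sigma_i^2\}.$$

Now $|\mu_i|\le2$ and $Em_i^2\le\rho_i^{-2}\sum_jh_{ij}^2=1$. The expectation of the right side is at most $\rho_i\{16+2(2+2/p)^2\}\le22\rho_i/p^2$. Summing over $i$ completes the proof. ∎

### B.2. The Cost of Planned Imbalance

**Lemma 3.** *There is an absolute constant $C$ such that, under simple random assignment with $n\ge8^4$,*

$$n^2\mathcal R\ge(1-6n^{-1/4})\frac{\kappa n}{p(1-p)}-\frac{C\sqrt n}{p^2}.$$

*Proof.* Take a median-unbiased $\hat\tau$ and apply Lemma 2 with $\varepsilon=n^{-1/4}$. Draw $\beta$ from the density $\varepsilon^{-1}\cos^2\{\pi\beta/(2\varepsilon)\}$ on $[-\varepsilon,\varepsilon]$. Given $\beta$, draw independent signs $\xi_i$ with mean $\beta$, and let $\bar\xi$ be their average. With $\alpha=1-3\varepsilon$, consider the tables

$$u:\ (y^{(1)},y^{(0)})=(\alpha\xi,\,0),\qquad u':\ (y^{(1)},y^{(0)})=(\alpha\bar\xi\mathbf 1,\ \alpha(\xi-\bar\xi\mathbf 1)).$$

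They have the same $(\mu,S)$. If $|\bar\xi|\le2\varepsilon$, both lie in $\mathcal D$ and have $|\tau|\le1/4$. Also $n^2V^*(u')\le\alpha^2np/(1-p)$.

The event $|\bar\xi|>2\varepsilon$ has probability at most $2e^{-\sqrt n/2}$, and the squared error never exceeds $2n^2$. By Lemma 2(a) and (c), the prior-averaged risk at $u$ satisfies

$$E(\check S-S)^2\le\alpha^2n\frac p{1-p}+n^2\operatorname{Reg}(\hat\tau)+O(1). \tag{6}$$

To bound the same risk from below, condition on $z$, with arm sizes $n_T$ and $n_C$. Given $\beta$, the sum of the unobserved signs is independent of the data. It has mean $n_C\beta$ and variance at least $n_C(1-\varepsilon^2)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\beta$ below by $1/(I_1+I_0)$. Here $I_1\le n_T/(1-\varepsilon^2)$ is the average Fisher information of the data, and $I_0=\pi^2/\varepsilon^2$ is that of the prior. Therefore

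$$E(\check S-S)^2\ge\alpha^2(1-\varepsilon^2)\,E\Big[n_C+\frac{n_C^2}{n_T+\pi^2\sqrt n}\Big]\ge\alpha^2n\frac{1-p}p-\frac{C\sqrt n}{p^2}.$$

The last step uses Jensen's inequality for the convex function $x^2/y$. Comparing with (6) and using $\alpha^2\ge1-6\varepsilon$ proves the lemma. ∎

### B.3. The Cost of Chance Imbalance

**Lemma 4.** *Consider a sequence of experiments with $n\to\infty$. Let $\mathcal I$ be a set of $N$ units whose indicator lies in the span of $X$. Suppose that either*

*(i) assignment is simple, $\mathcal I=[n]$, and $\kappa\sqrt n$ is bounded; or*

*(ii) assignment is balanced and complete, and $n/4\le N\le3n/4$.*

*Then $\liminf n^{3/2}\mathcal R>0$.*

*Proof.* Suppose not. Along a subsequence there are median-unbiased estimators with $n^2\operatorname{Reg}(\hat\tau)\le o(\sqrt n)$. Let $\check S$ be given by Lemma 2 with $\varepsilon=1/4$. In case (ii), put $p=1/2$.

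Let $N_T$ and $N_C$ be the arm sizes within $\mathcal I$, and let $D=N_T-N/2$. Along a further subsequence, the binomial or hypergeometric central limit theorem gives $D/\sqrt N\Rightarrow Z$, where $Z$ is normal with positive variance. Hoeffding's (1963) bound $Ee^{t(N_T-Np)}\le e^{t^2N/8}$ holds in both cases. Hence

$$\sup_n E\,e^{t|D|/\sqrt N}<\infty\qquad\text{for every }t>0. \tag{7}$$

**Step 1: The estimator is close to a posterior mean.** Let $c=1/8$. Draw $a,b$ uniformly from $(-1/16,1/16)$ and $r$ uniformly from $(0,1)$, independently. Given these, draw independent $\xi_i\sim\operatorname{Bernoulli}(r)$. Set

$$u_{i+}=a+c\xi_i,\qquad u_{i-}=b\qquad(i\in\mathcal I),$$

and set all other coordinates to zero. These tables have $|\tau|\le1/4$ and lie in $(-1/4,1/4)^{2n}\subset\mathcal D$.

Let $A$ be the sum of $\xi_i$ over the treated units in $\mathcal I$, and let $\hat r=(A+1)/(N_T+2)$. The posterior mean of $S$, given $a$, $b$ and the data, is

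$$\hat S=N(a+b)+cA+cN_C\hat r .$$

The posterior variance is the beta-binomial variance $c^2N_C\hat r(1-\hat r)(N+2)/(N_T+3)$. Given $z$, the count $A$ is uniform on $\{0,\dots,N_T\}$, so $E[\hat r(1-\hat r)\mid z]=(N_T+3)/\{6(N_T+2)\}$. By Jensen's inequality,

$$E(\hat S-S)^2=\frac{c^2(N+2)}6\,E\frac{N_C}{N_T+2}\ge\frac{c^2N(1-p)}{6p}-O(1).$$

The indicator of $\mathcal I$ is in the span of $X$, and $E\sum_{i\in\mathcal I}(\xi_i-\bar\xi)^2=(N-1)/6$. Thus $E[n^2V^*]\le c^2N(1-p)/(6p)+O(1)$. Lemma 2(a) and the orthogonality of the posterior mean now give

$$E(\check S-\hat S)^2=E(\check S-S)^2-E(\hat S-S)^2=o(\sqrt N). \tag{8}$$

**Step 2: An exact differential identity.** Put $\omega=N^{-1/4}$ and $F(u)=E_ue^{\mathrm i\omega\check S}$. Let $\mathcal F(a,b,q)$ be the average of $F$ when the $\xi_i$ are independent $\operatorname{Bernoulli}(q)$. This is a polynomial in $q$. Let $\mathsf T_x$ be the operator that replaces $(a,b)$ by $(a+x/N,b+x/N)$.

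Take $i\in\mathcal I$ with $\xi_i=0$, and $0\le x\le c$. The following three changes to the table produce the same value of $\partial_{i+}F$:

- adding $x$ to $u_{i+}$;
- adding $x$ to both $u_{i+}$ and $u_{i-}$;
- adding $x/N$ to both coordinates of every unit in $\mathcal I$.

The first two agree by (4). The last two agree by Lemma 2(c), since they differ by a translation that preserves $(\mu,S)$.

Let $K=\sum_{i\in\mathcal I}E_q[\partial_{i+}F\mid\xi_i=0]$. The agreement just shown implies

$$\partial_a\mathcal F=(1-q+q\mathsf T_c)K,\qquad\partial_q\mathcal F=\int_0^c\mathsf T_xK\,dx .$$

Eliminating $K$ yields

$$(1-q+q\mathsf T_c)\,\partial_q\mathcal F=\int_0^c\mathsf T_x\,\partial_a\mathcal F\,dx. \tag{9}$$

Both sides are polynomials in $q$, so (9) also holds for complex $q$.

**Step 3: A complex change of variable.** For $r\in(0,1)$, define

$$\lambda=e^{2\mathrm i\omega c},\qquad M=1-r+r/\lambda,\qquad q(r)=\frac r{\lambda M},$$

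$$G(a,b,r)=M^{N/2}e^{-\mathrm i\omega N(a+b)}\,\mathcal F(a,b,q(r)).$$

Powers of $M=1+O(\omega)$ use the principal logarithm.

In $\mathcal F$, condition on $z$ and sum out the unobserved $\xi_i$. An observed configuration then has weight

$$q^A(1-q)^{N_T-A}=r^A(1-r)^{N_T-A}\lambda^{-A}M^{-N_T}.$$

Since $N_C\hat r-A=1-2\hat r-2D\hat r$, it follows that

$$G=E\big[\Lambda\,e^{\mathrm i\omega(\check S-\hat S)}\bigm|a,b,r\big],\qquad\Lambda=M^{-D}e^{\mathrm i\omega c(1-2\hat r-2D\hat r)}. \tag{10}$$

The expectation in (10) is under the ordinary probability model of Step 1.

Uniformly in $r$, we have $\log M=-2\mathrm i\omega cr-2\omega^2c^2r(1-r)+O(\omega^3)$. Hence

$$\Lambda=\exp\Big\{2c^2r(1-r)\frac D{\sqrt N}+2\mathrm i\omega cD(r-\hat r)+O(\omega+\omega^3|D|)\Big\}.$$

By (7), $E[|\Lambda|^2\mid r]$ is uniformly bounded, and so is $G$. The middle term in the exponent is $O_p(N^{-1/4})$. By (8) and the Cauchy–Schwarz inequality, dropping the factor $e^{\mathrm i\omega(\check S-\hat S)}$ from (10) changes $G$ by $o(1)$ in $L^1(da\,db\,dr)$. Uniform integrability and bounded convergence now give

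$$G\longrightarrow\gamma(r):=E\exp\{2c^2r(1-r)Z\}\qquad\text{in }L^1(da\,db\,dr). \tag{11}$$

Because $Z$ is normal with positive variance, $\gamma$ is not constant.

**Step 4: The identity forces a constant limit.** Substitute the definition of $G$ into (9), using

$$q'(r)=\frac1{\lambda M^2},\qquad\frac{\lambda-1}2=\mathrm i\omega\int_0^ce^{2\mathrm i\omega x}dx .$$

The result is

$$\lambda M(1-r+r\mathsf T_c)\,\partial_rG-\int_0^ce^{2\mathrm i\omega x}\mathsf T_x\partial_aG\,dx=\mathrm i\omega N\int_0^ce^{2\mathrm i\omega x}\{\mathsf T_x-(1-r)-r\mathsf T_c\}G\,dx .$$

Multiply by a fixed function $W=\varphi(a)\varphi(b)\eta(r)$, where $\varphi\in C_c^\infty(-1/16,1/16)$ has integral one and $\eta\in C_c^\infty(0,1)$. Integrate, moving all derivatives and translations off $G$.

A translation changes $W$ and its derivatives by $O(1/N)$. Since $G$ is bounded, the right side integrates to $O(\omega)$. On the left, $\lambda M$ and $e^{2\mathrm i\omega x}$ equal $1+O(\omega)$, and $\partial_r(\lambda M)=O(\omega)$. Therefore

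$$\int G\,(\partial_r-c\,\partial_a)W\,da\,db\,dr=O(\omega).$$

Passing to the limit with (11) gives $\int_0^1\gamma(r)\eta'(r)\,dr=0$ for every $\eta$. Thus $\gamma$ is constant, a contradiction. ∎

### B.4. Proofs of Theorems 2–4

*Proof of Theorem 2.* Use Lemma 1(a) in Algorithm 1. Then $EU^2\le144\kappa n$, and (3) gives the upper bound.

If the lower bound failed, there would be a sequence of experiments with $n\to\infty$ and

$$\limsup\frac{n^2\mathcal R}{\kappa n+\sqrt n}\le0 .$$

Lemma 3 forces $\kappa\sqrt n$ to be bounded along this sequence. That contradicts Lemma 4(i). ∎

*Proof of Theorem 3.* Lemma 3 gives the lower bound. For the upper bound, use Lemma 1(b) in Algorithm 1. The padded length satisfies

$$\frac n2\le N\le\frac n2+1+\frac12\Big|\sum_{i\notin\mathcal P}\zeta_i\Big|,$$

so $EN=n/2+O(\sqrt n)$. With $\theta=2p$, this gives $EU^2\le\{1+o(1)\}\kappa n/p$. Since $\sqrt{nk}=o(n)$, inequality (3) yields

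$$n\mathcal R\le\frac\kappa{1-p}+\frac\kappa p+o(1)=\frac\kappa{p(1-p)}+o(1).\qquad∎$$

*Proof of Theorem 4.* If the lower bound failed, there would be a sequence of experiments contradicting Lemma 4(ii).

For the upper bound, match treated units to controls uniformly at random. The resulting partition into pairs is uniform. Given the partition, independent fair coins determine which unit of each pair is treated.

Regard a pair $i<j$ as one unit, with assignment $z_i$ and potential outcomes

$$\tfrac12\big(y_i^{(1)}-y_j^{(0)}\big)\ \text{ under treatment},\qquad\tfrac12\big(y_i^{(0)}-y_j^{(1)}\big)\ \text{ under control}.$$

These lie in $[-1,1]$ and sum to $(\mu_i-\mu_j)/2$. The average effect over the $n/2$ pairs is $\tau$. As covariates, use an intercept and the difference between rows $i$ and $j$ of $X$. Their rank is at most $k$, because differencing removes the constant.

Apply Algorithm 1 to the pairs with $p=1/2$, so that $U=0$. The error is symmetric given the partition, and hence unconditionally. With $e=(I-H)\mu$, Theorem 1 bounds the variance by

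$$\frac1{n^2}E\sum_{\text{pairs}}(e_i-e_j)^2+\frac{352}{n^2}\sqrt{\frac{nk}2}.$$

Since $\sum_ie_i=0$, the first term equals $\|e\|^2/\{n(n-1)\}=V^*$. The second is at most $250\sqrt k\,n^{-3/2}$. ∎
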